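\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rmax}{r_{\mathrm{max}}}
\newcommand{\tB}{\tilde B}
\newcommand{\tD}{\tilde D}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\ty}{\tilde y}

\title{The Inverse Information Bottleneck Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information bottleneck (IB) curve gives the largest information $I(T;Y)$ that a representation $T$ of $X$ can keep about $Y$ at each compression level $I(X;T)\le r$. When the shape of this curve is known, a convex IB Lagrangian reaches a prescribed level in one optimization. Deterministic scenarios all share one shape, up to scale, so there the shape is known without knowing the problem. We show that this is exceptional: almost always, the shape determines the problem. We (i) express the high-rate end of the IB curve of every finite source through a convergent series; (ii) prove that, for almost every finite source, this end of the curve identifies the joint distribution, up to trivial changes of alphabet, among all classification problems with positive class probabilities and arbitrary input spaces; and (iii) prove that in this class a rescaled copy of the curve occurs only for integer scale factors and, if there are no more labels than inputs, only for independent copies of the source. Consequently, the map from Lagrange multipliers to compression levels is generically a complete invariant. Moreover, almost no correlated source can be reversibly exchanged, with sublinear communication, for a fully supported source other than its own powers.
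\end{abstract}

\section{Introduction}

Consider an input $X$ and a label $Y$ with joint distribution $P$. The information bottleneck (IB) of \citet{tishby} looks for a representation $T$ of the input that is cheap to describe and still predicts the label. The best trade-off is recorded by a function of one variable. All logarithms are natural.

\begin{Definition}[IB curve]
The IB curve of $P$ is
\[
f_P(r)=\sup\{I(T;Y):\ Y\leftrightarrow X\leftrightarrow T,\ I(X;T)\le r\},\qquad r\ge0.
\]
Two curves $f_P$ and $f_Q$ have the same shape if $f_Q(\rho r)=\rho f_P(r)$ for some $\rho>0$ and all $r$.
\end{Definition}

The same function describes source coding with coded side information \citep{ak} and testing against independence under a rate constraint \citep{ac}. It is usually explored by maximizing $I(T;Y)-\beta I(X;T)$, which cannot single out a point inside a linear piece of the curve \citep{kolchinsky}. To remove this obstacle, \citet{rgts} introduced the following family of objectives.

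\begin{Definition}[Convex IB Lagrangian]
Let $u$ be differentiable, increasing and strictly convex. The convex IB Lagrangian is $I(T;Y)-\beta_u u(I(X;T))$, with $\beta_u>0$. We write $V_P(\beta_u)$ for its supremum and $r_P(\beta_u)$ for the compression level it selects, that is, the unique maximizer of $f_P(r)-\beta_u u(r)$.
\end{Definition}

They showed that the multiplier $\beta_u=f_P'(r)/u'(r)$ selects the level $r$. One optimization is therefore enough whenever the curve is known. Few curves are:
\begin{itemize}
\item \textbf{Deterministic scenarios.} If $Y$ is a function of $X$, then $f_P(r)=\min\{r,H(Y)\}$ \citep{kolchinsky}. All these problems have the same shape.
\item \textbf{Symmetric scenarios.} The curve is known for the binary symmetric channel \citep{ww} and for Hamming channels with uniform input \citep{benger}.
\item \textbf{Gaussian scenarios.} The curve is an explicit function of the canonical correlations \citep{chechik}.
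\end{itemize}
For general finite alphabets, solutions can be tracked numerically as the multiplier varies \citep{agmon}, but evaluating the curve is NP-hard \citep{bruno}.

The deterministic case suggests that stochastic problems might also fall into large families with a common shape. A table of multipliers computed for one member would then serve all the others. This leads to an inverse problem in the spirit of \citet{kac}: \emph{which distributions have IB curves of the same shape?}

We know of no earlier answer. The closest result in information theory concerns a different equivalence, the isomorphism of memoryless correlated sources under stationary invertible codings, whose rigidity was studied by \citet{marton}. The closest in method is due to \citet{ohara}, who recovers a generic finite metric space from the magnitude function of \citet{leinster}. We borrow from that setting the idea of reading rationally independent lengths from an exponential series. Here this is only the first step, because the competing distribution has unknown size and need not be generic, so terms of its series can cancel.

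Our contributions are the following:
\begin{enumerate}
\item We give a convergent series for the high-rate end of the IB curve of every finite source (Theorem~\ref{th:series}). It yields the multiplier for each compression level in that range.
\item We solve the inverse problem for almost every finite source, within the class of classification problems with positive class probabilities (Theorem~\ref{th:main}). An arbitrarily short final arc of the curve determines the source. If there are no more labels than inputs, the problems with the same shape are exactly its independent copies.
\item We deduce that the map $\beta_u\mapsto r_P(\beta_u)$ determines a generic source, and that $|\mathcal X||\mathcal Y|$ optimal values identify it within a compact nondegenerate class (Corollaries~\ref{cor:map} and~\ref{cor:finite}).
\item We deduce that the asymptotic conversion of one fully supported source into another is almost never reversible, at any exchange ratio (Corollary~\ref{cor:rev}).
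\end{enumerate}

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:series} presents the series. Section~\ref{sec:inverse} states the main theorem and its consequences. Section~\ref{sec:examples} shows by examples that its hypotheses are needed, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:generic}--\ref{app:examples}.

\section{The IB in classification}
\label{sec:setting}

We first describe the changes to a distribution that no IB curve can detect, and then the distributions for which it detects every other change.

\subsection{Sources overview}

\begin{Definition}[Source]
A source is the law of a pair $(X,Y)$, where $X$ is arbitrary and $Y$ takes finitely many values, each with positive probability. Its posterior is the random vector $S=p_{Y|X}(\cdot|X)$. The source is positive if all entries of $S$ are positive almost surely, and finite if $X$ takes finitely many values.
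\end{Definition}

For example, labels drawn from a softmax classifier form a positive source. For a finite source with inputs $1,\dots,n$ and labels $1,\dots,m$ we write
\[
\pi_x=\Pr(X=x)>0,\qquad p_x=p_{Y|X=x},\qquad D_{ax}=D(p_a\|p_x),
\]
where $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. We write $P^{\otimes k}$ for $k$ independent copies of $P$.

\begin{Definition}[Equivalent sources]
The reduced form of a source is obtained by replacing $X$ with $S$ and merging labels whose likelihoods $p_{Y|X}(y|\cdot)$ are proportional. Two sources are equivalent if their reduced forms agree after relabeling inputs and labels.
\end{Definition}

We use the following standard facts \citep{ww,asoodeh}.

\begin{Proposition}[Basic properties of the IB curve]
\label{prop:basic}
The curve $f_P$ is concave and nondecreasing, satisfies $0\le f_P(r)\le r$, and tends to $I(X;Y)$. Equivalent sources have the same curve. For finite sources, the supremum is attained by a representation with at most $n+1$ values, and
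\[
f_{P\otimes Q}(r)=\max_{r_1+r_2=r}\{f_P(r_1)+f_Q(r_2)\}.
\]
In particular, $f_{P^{\otimes k}}(kr)=kf_P(r)$.
\end{Proposition}

So the most that a shape can reveal is the source up to equivalence and independent copies.

\subsection{Which sources are generic?}

\begin{Definition}[Generic source]
\label{def:generic}
A finite positive source with $n,m\ge2$ is generic if
\begin{enumerate}
\item[(a)] the $n(n-1)$ divergences $D_{ax}$, $a\ne x$, are linearly independent over $\Q$; and
\item[(b)] the $n(m-1)$ numbers $p_x(y)$, $y<m$, are algebraically independent over $\Q$.
\end{enumerate}
\end{Definition}

A generic source is in reduced form. Neither condition involves $\pi$, which may for instance be uniform.

\begin{Proposition}[Almost every source is generic]
\label{prop:generic}
For all $n,m\ge2$, Lebesgue almost every $n\times m$ joint distribution is generic.
\end{Proposition}

This is proved in Appendix~\ref{app:generic}.

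\section{The Information Bottleneck in stochastic scenarios}
\label{sec:series}

Let $\rmax$ be the least level at which $f_P$ reaches $I(X;Y)$. It equals $H(S)$, understood as infinite when $S$ is not discrete (Lemma~\ref{lem:rmax}). We study the curve near $\rmax$ through a Legendre transform, whose variable $s$ is the inverse of the slope.

\begin{Definition}[IB transform]
If $\rmax<\infty$, the IB transform of $P$ is
\[
G_P(s)=\sup_{r\ge0}\big\{\rmax-r-s\,(I(X;Y)-f_P(r))\big\}
=\sup_T\big\{H(S|T)-sI(S;Y|T)\big\},\qquad s>0.
\]
\end{Definition}

In a deterministic scenario $G_P(s)=0$ for $s\ge1$. In a stochastic one, an optimal representation confuses inputs with exponentially small probabilities, and each pattern of confusions contributes one term.

\begin{Theorem}[The end of the IB curve is given by a convergent series]
\label{th:series}
Let $P$ be a finite source with distinct $p_1,\dots,p_n$. Let $E=\{(a,x):a\ne x,\ D_{ax}<\infty\}$ and $D=(D_{ax})_{(a,x)\in E}$. There are polynomials $C_\alpha$ and a number $s_0$ such that $G_P$ is analytic on $(s_0,\infty)$ and is given there by the absolutely convergent series
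\begin{equation}
\label{eq:series}
G_P(s)=\sum_{(a,x)\in E}\pi_x\,e^{-sD_{ax}}+\sum_{\alpha\in\N^E,\ |\alpha|\ge2}C_\alpha(s)\,e^{-s\langle\alpha,D\rangle}.
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:series}. Each $C_\alpha$ is found by finitely many iterations of Equation~\eqref{eq:fix}.

\begin{Remark}
For $s>s_0$, the point of the curve with slope $1/s$ and the multiplier that selects it are
\begin{equation}
\label{eq:param}
r(s)=H(X)-G_P(s)+sG_P'(s),\qquad f_P(r(s))=I(X;Y)+G_P'(s),\qquad \beta_u=\frac{1}{s\,u'(r(s))}.
\end{equation}
If $E$ is not empty, then $G_P(s)>0$ for large $s$. Hence the levels $r(s)$ fill an interval $(r_0,H(X))$, and $f_P$ has left derivative zero at $H(X)$.
\end{Remark}

\section{The inverse IB problem}
\label{sec:inverse}

\subsection{Recovering the source from the shape of the curve}

\begin{Theorem}[The shape of the IB curve determines the source]
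\label{th:main}
Let $P$ be a generic source with $n$ inputs, $m$ labels and input entropy $H(X)$. Let $Q$ be any source that is positive or has at most $n$ inputs. Suppose that, for some $\rho>0$ and $0\le r_0<H(X)$,
\begin{equation}
\label{eq:hyp}
f_Q(\rho r)-\rho f_P(r)\quad\text{is constant for } r_0<r<H(X).
\end{equation}
Then:
\begin{enumerate}
\item The scale factor $\rho$ is an integer.
\item If $\rho=1$, then $Q$ is equivalent to $P$.
\item If $m\le n$, then $Q$ is equivalent to $P^{\otimes\rho}$.
\end{enumerate}
\end{Theorem}

The competitor $Q$ is not assumed generic. If it is positive, it may have continuous inputs and any finite number of labels.

The proof is in Appendix~\ref{app:main}. The difficulty can be seen in $P^{\otimes k}$: it has $n^k(n^k-1)$ pairs of inputs, yet its series is just $k$ times that of $P$, so most of its first-order terms cancel. We have to classify all cancellations of this kind. Condition (a) turns the equality of the two series into an identity between functions of $n(n-1)+1$ variables. A convexity argument then makes the optimal representations of $Q$ rational functions of those of $P$, with matching divergences. Finally, condition (b) forces these rational functions to be monomials, and the exponents of the monomials display the product structure.

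\subsection{Recovering the source from the multipliers}

The formula of \citet{rgts} computes the multipliers from the curve. Theorem~\ref{th:main} gives a converse that goes all the way back to the distribution.

\begin{Corollary}[The multiplier map is a complete invariant]
\label{cor:map}
Let $P$ be generic with $n$ inputs, and let $Q$ be positive or have at most $n$ inputs. If one convex IB Lagrangian satisfies $r_Q(\beta_u)=r_P(\beta_u)$ for all sufficiently small $\beta_u$, then $Q$ is equivalent to $P$.
\end{Corollary}

Thus an exact table of multipliers for a generic problem is exact for no other problem in this class. When the alphabets are fixed, rigidity also holds on an open set, and finitely many optimizations contain all the information. Let $\mathcal K_\delta$ be the set of $n\times m$ joint distributions with all entries at least $\delta$ and $\|p_a-p_x\|_1\ge\delta$ for $a\ne x$.

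\begin{Corollary}[Identification on fixed alphabets]
\label{cor:finite}
Let $n,m\ge2$.
\begin{enumerate}
\item There is an open dense set of $n\times m$ distributions, of full measure, each of which is determined up to relabeling by its IB curve among all $n\times m$ distributions.
\item Let $u(r)=r^{1+\eta}$ or $u(r)=e^{\eta r}$ with $\eta>0$, and let $\delta>0$. There is $\beta_0>0$ such that, for every generic $P\in\mathcal K_\delta$ and almost every choice of $nm$ multipliers in $(0,\beta_0)$, the corresponding values of $V_P$ determine $P$ in $\mathcal K_\delta$ up to relabeling. In contrast, for any $nm-2$ multipliers, almost every $P\in\mathcal K_\delta$ shares its values with infinitely many members of $\mathcal K_\delta$.
\end{enumerate}
\end{Corollary}

The open set in the first part contains distributions with rational entries, which are never generic. Both corollaries are proved in Appendix~\ref{app:cor}.

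\subsection{Exchanging one source for another}

\begin{Definition}[Conversion ratio]
Let $P$ and $Q$ be finite. Two parties observe the two components of $P^{\otimes L}$, use private randomness, exchange messages with transcript $\Pi$, and each output a string of length $\tilde L$. We say that $P$ yields $Q$ at ratio $\rho$ if there is a sequence of such protocols with $L\to\infty$, $L/\tilde L\to\rho$ and $H(\Pi)=o(L)$, in which the total variation distance between the law of the outputs and $Q^{\otimes\tilde L}$ tends to zero.
\end{Definition}

Sources with $X=Y$ can be exchanged for one another without loss, at the ratio of their entropies. For noisy sources, lossless exchange is almost always trivial.

\begin{Corollary}[Conversion of correlated sources is irreversible]
\label{cor:rev}
For all $n,m\ge2$, almost every $n\times m$ distribution $P$ has the following property. Let $Q$ be finite and positive, and let $\rho>0$. Then $P$ yields $Q$ at ratio $\rho$ and $Q$ yields $P$ at ratio $1/\rho$ if and only if $\rho$ is an integer and $Q$ is equivalent to $P^{\otimes\rho}$.
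\end{Corollary}

Compared with the isomorphism problem of \citet{marton}, this allows arbitrary ratios, approximate block codes and interaction. The proof is in Appendix~\ref{app:rev}.

\section{Supporting examples}
\label{sec:examples}

None of the three restrictions in Theorem~\ref{th:main} can simply be deleted.

\begin{Proposition}[The hypotheses are needed]
\label{prop:examples}
\leavevmode
\begin{enumerate}
\item There are inequivalent positive sources with four inputs and the same IB curve.
\item For every generic $P$ with $m>n$, some finite positive $Q$ satisfies \eqref{eq:hyp} with $\rho=2$ and is not equivalent to $P^{\otimes2}$.
\item For every generic $P$, some finite $Q$, with zero entries and more than $n$ inputs, satisfies \eqref{eq:hyp} with $\rho=1$ and is not equivalent to $P$.
\end{enumerate}
\end{Proposition}

The theorem concerns exact curves, and the terms of \eqref{eq:series} are exponentially small. It does not provide a stable way to estimate a distribution from a noisy plot. At finite precision, generic curves obey only the elementary constraints.

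\begin{Proposition}[Every concave shape is approximately attained]
\label{prop:dense}
A function on $[0,\infty)$ is a locally uniform limit of IB curves of generic sources if and only if it is concave, nondecreasing and satisfies $0\le f(r)\le r$.
\end{Proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Conclusion}
\label{sec:conclusion}

A convex IB Lagrangian turns knowledge of the IB curve into the right multiplier. We determined how much knowledge this is. In a deterministic scenario it is the single number $H(Y)$. For almost every finite source it is the whole joint distribution, which is already encoded in any final arc of the curve. Exact rules for choosing the multiplier must therefore be specific to the problem, and Theorem~\ref{th:series} supplies such a rule at high rates.

One case remains open. The competitors in parts 2 and 3 of Proposition~\ref{prop:examples} are only shown to match a final arc. We do not know whether equality of the entire curves rules out all competitors of these two kinds.

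\appendix

\section{Proof of Proposition~\ref{prop:generic}}
\label{app:generic}

\begin{proof}
Fix a nonzero integer vector $(\alpha_{ax})$. The function $\sum\alpha_{ax}D_{ax}$ is analytic on the connected set of positive channels. Differentiate it once in $p_a$ and once in $p_x$, both times along a vector $v\ne0$ whose entries sum to zero. The result is
\[
-\alpha_{ax}\sum_y\frac{v(y)^2}{p_x(y)}-\alpha_{xa}\sum_y\frac{v(y)^2}{p_a(y)},
\]
which vanishes identically only if $\alpha_{ax}=\alpha_{xa}=0$. So the function is not identically zero, and its zero set is null. The zero set of a nonzero rational polynomial is null as well. There are countably many conditions of each kind, and the map from input distribution and channel to joint distribution is a diffeomorphism on positive distributions.
\end{proof}

\section{Proof of Theorem~\ref{th:series}}
\label{app:series}

We first justify the value of $\rmax$.

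\begin{Lemma}
\label{lem:rmax}
For any source, $f_P(r)=I(X;Y)$ if and only if $S$ is discrete and $H(S)\le r$.
\end{Lemma}

\begin{proof}
If $H(S)\le r$, take $T=S$. Conversely, let $I(X;T_l)\le r$ and $I(T_l;Y)\to I(X;Y)$, and put $S_l=p_{Y|T_l}(\cdot|T_l)$. Then $\E D(S\|S_l)=I(X;Y|T_l)\to0$. By Pinsker's inequality, $(S,S_l)\to(S,S)$ in law. Lower semicontinuity of mutual information gives $I(S;S)\le r$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:series}]
We construct a solution of the self-consistent equations of \citet{tishby}. We then certify it with the usual dual bound of rate--distortion theory \citep{berger}, viewing the IB as a rate--distortion problem \citep{ht}.

\medskip\noindent\textbf{Step 1: a function of several variables.}
Given $b=(b_{ax})_{(a,x)\in E}$, let $B$ be the $n\times n$ matrix with entries $b_{ax}$ on $E$, zeros in the other off-diagonal positions, and columns summing to one. The entry $B_{ax}$ will be $\Pr(X=a\mid T=x)$. Define
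\begin{equation}
\label{eq:defs}
q_x=\sum_aB_{ax}p_a,\qquad \zeta_{ax}=\frac{B_{ax}}{B_{aa}},\qquad \lambda_{ax}=D(p_a\|q_x)-D(p_a\|q_a)-D_{ax}.
\end{equation}
For small $b$, the vector $q_x$ has the same support as $p_x$. So for $(a,x)\in E$ these functions are holomorphic near a closed polydisc $\|b\|_\infty\le\epsilon_0$. Moreover, $\lambda=O(\|b\|)$ and $D(p_a\|q_a)=O(\|b\|^2)$. For $s\in\mathbb C$ and $z\in\mathbb C^E$, consider the equations
\begin{equation}
\label{eq:fix}
b_{ax}=z_{ax}\,B_{aa}\,e^{-s\lambda_{ax}(b)},\qquad (a,x)\in E.
\end{equation}
On the polydisc $\|b\|_\infty\le\epsilon_0/(1+|s|)$, the factor $B_{aa}e^{-s\lambda_{ax}}$ is $O(1)$ and its derivative is $O(1+|s|)$. Hence there is $\epsilon_1>0$ such that, for $\|z\|_\infty\le\epsilon_1/(1+|s|)$, the right side of \eqref{eq:fix} maps this polydisc into itself and is a $\frac12$-contraction. Its unique fixed point $b(s,z)$ is holomorphic and is $O(\|z\|)$. It is positive when $s$ is real and $z$ is positive. At this fixed point put
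\begin{equation}
\label{eq:G}
c_a=B_{aa}e^{sD(p_a\|q_a)},\qquad \G(s,z)=-\sum_a\pi_a\big(\log B_{aa}+sD(p_a\|q_a)\big)=\sum_\alpha C_\alpha(s)z^\alpha.
\end{equation}
The function $\G$ is bounded on its domain, so Cauchy's estimates give
\begin{equation}
\label{eq:cauchy}
|C_\alpha(s)|\le \mathrm{const}\cdot\big((1+|s|)/\epsilon_1\big)^{|\alpha|}.
\end{equation}
Each $C_\alpha$ is entire, and therefore a polynomial. To first order in $z$ we have $b=z$ and $-\log B_{xx}=\sum_az_{ax}$. So $\G$ has no constant term, and its linear part is $\sum\pi_xz_{ax}$.

For large real $s$, the point $z_{ax}=e^{-sD_{ax}}$ lies in the interior of the domain. It remains to prove that $G_P(s)=\G(s,e^{-sD})$.

\medskip\noindent\textbf{Step 2: a representation attaining this value.}
At $z=e^{-sD}$, Equation~\eqref{eq:fix} says that
\begin{equation}
\label{eq:self}
B_{ax}=c_a\,e^{-sD(p_a\|q_x)}\quad\text{for all }a,x.
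\end{equation}
The differences $B-I$, $c_a-1$ and $q_x-p_x$ are exponentially small in $s$. So $w=B^{-1}\pi$ is a probability vector for large $s$. Let $\Pr(X=a,T=x)=B_{ax}w_x$. Then $p_{Y|T=x}=q_x$, and \eqref{eq:self} gives
\[
H(X|T)-sI(X;Y|T)=-\E\big[\log B_{XT}+sD(p_X\|q_T)\big]=-\sum_a\pi_a\log c_a=\G(s,e^{-sD}).
\]

\medskip\noindent\textbf{Step 3: no representation does better.}
Let $\Psi(q)=\sum_ac_ae^{-sD(p_a\|q)}$. For any representation $T$, Jensen's inequality conditional on $T$ gives
\[
H(X|T)-sI(X;Y|T)+\sum_a\pi_a\log c_a=\E\log\frac{c_Xe^{-sD(p_X\|p_{Y|T})}}{p_{X|T}(X|T)}\le\E\log\Psi(p_{Y|T}).
\]
It suffices to prove that $\Psi\le1$ for large $s$. If $\Psi(q)>1$, some term exceeds $1/n$, and Pinsker's inequality gives $\|q-p_x\|_1=O(s^{-1/2})$ for some $x$. So we only need to consider such $q$.

Suppose first that $q$ lies in the face of the simplex given by the support of $p_x$. On that face and near $p_x$, the terms with $a\ne x$ and their first two derivatives are exponentially small. If $\|q-p_x\|_1\ge1/s$, then $e^{-sD(p_x\|q)}\le e^{-1/(2s)}$, so $\Psi(q)<1$. On the ball $\|q-p_x\|_1\le1/s$ in the face, write $\phi=D(p_x\|\cdot)$. The Hessian of $e^{-s\phi}$ is
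\[
e^{-s\phi}\big(s^2\nabla\phi\nabla\phi^\top-s\nabla^2\phi\big).
\]
Here $s\phi=o(1)$, $\nabla\phi=O(1/s)$, and $\nabla^2\phi$ is uniformly positive definite. So $\Psi$ is concave on the ball. The ball contains $q_x$. By \eqref{eq:self}, $\Psi(q_x)=1$, and for every $y$ in the support
\[
\frac{\partial\Psi}{\partial q(y)}(q_x)=s\sum_a\frac{B_{ax}p_a(y)}{q_x(y)}=s.
\]
Thus $q_x$ is a critical point on the face, and $\Psi\le1$ on the ball.

Now suppose that $q$ has mass $\epsilon>0$ outside the support of $p_x$, so that $\epsilon=O(s^{-1/2})$. Let $\bar q$ be $q$ conditioned on that support. The terms with $D_{ax}<\infty$ sum to $(1-\epsilon)^s\Psi(\bar q)\le1-\epsilon$. For the other terms, data processing gives $D(p_a\|q)\ge\mu\log(1/\epsilon)-\log2$, where $\mu$ is the least positive entry of the channel. For large $s$, each of them is at most $2(2\epsilon^\mu)^s\le2\epsilon^2$. Hence $\Psi(q)\le1-\epsilon+2n\epsilon^2\le1$.
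\end{proof}

\begin{Remark}
\label{rem:unique}
Only finitely many exponents $\langle\alpha,D\rangle$ lie below any given bound. By \eqref{eq:cauchy}, the terms of \eqref{eq:series} with exponent larger than $L$ sum to $O(e^{-L's})$ for some $L'>L$. So if two such series agree for large $s$, their total polynomial coefficients agree at every exponent, as one sees by considering the least exponent where they differ. Also, on $\mathcal K_\delta$ all constants in the proof, including $s_0$, depend only on $\delta,n,m$.
\end{Remark}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

We replace the input of $Q$ by its posterior. Objects attached to $Q$ carry a tilde, and its inputs are denoted by $i,j$. For a nonzero rational function $R$ we write $d\log R=dR/R$. We use the following form of the comparison of residues.

\begin{Lemma}
\label{lem:res}
Let $\Phi_1,\dots,\Phi_J$ be pairwise nonproportional irreducible real polynomials. Let $R_1,\dots,R_J$ be rational functions whose denominators are not divisible by $\Phi_1$. If $\sum_lR_l\,d\log\Phi_l=0$, then $\Phi_1$ divides the numerator of $R_1$. In particular, the forms $d\log\Phi_l$ are linearly independent over $\mathbb R$.
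\end{Lemma}

\begin{proof}
Choose a partial derivative with $\partial\Phi_1\ne0$. Then $R_1\,\partial\Phi_1=-\Phi_1\sum_{l>1}R_l\,\partial\Phi_l/\Phi_l$. No denominator on the right is divisible by $\Phi_1$, and $\Phi_1$ does not divide $\partial\Phi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Step 1: the competitor is finite.}
The curve $f_P$ increases strictly up to $H(X)$, where its left derivative is zero. By \eqref{eq:hyp} and concavity, $f_Q$ first reaches its supremum at $\rho H(X)$. By Lemma~\ref{lem:rmax}, $Q$ has countably many inputs and
\begin{equation}
\label{eq:ent}
H(\tilde\pi)=\rho H(\pi).
\end{equation}
For large $s$, levels below $r_0$ do not contribute to the supremum defining $G_P$, and levels below $\rho r_0$ do not contribute to that defining $G_Q$. Therefore $G_Q(s)=\rho G_P(s)$ for large $s$.

Suppose that $Q$ is positive, and fix $i\ne j$. Let $\epsilon=\min\{\tilde\pi_i,\tilde\pi_j\}/e$ and $\mu=\epsilon e^{-s\tD_{ij}}$. Consider the representation that reports the input, except that a mass $\mu$ of input $i$ is reported as $j$. It gives
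\[
G_Q(s)\ge\mu\log(\tilde\pi_j/\mu)-s\mu\tD_{ij}\ge\epsilon\,e^{-s\tD_{ij}}.
\]
By Theorem~\ref{th:series} for $P$, it follows that $\tD_{ij}\ge\min_{a\ne x}D_{ax}>0$. If $Q$ had infinitely many inputs, a sequence of distinct posteriors $\tp_{i_l}$ would converge to some $p^*$. By positivity,
\[
\lim_{l'\to\infty}\lim_{l\to\infty}D(\tp_{i_l}\|\tp_{i_{l'}})=\lim_{l'\to\infty}D(p^*\|\tp_{i_{l'}})=0,
\]
a contradiction. So $Q$ is finite under either hypothesis, and Theorem~\ref{th:series} applies to it.

\medskip\noindent\textbf{Step 2: from one variable to several.}
Let $\Sigma=\{\langle\alpha,D\rangle:\alpha\in\N^E\}$. Every finite $\tD_{ij}$ belongs to $\Sigma$. Otherwise, let $L$ be the least one that does not. A sum of two or more positive divergences of $Q$ cannot equal $L$, since its summands would be smaller than $L$ and hence lie in $\Sigma$. So only first-order terms contribute to the coefficient of $e^{-sL}$ in $G_Q$, and this coefficient is positive. In $G_P$ it is zero, which contradicts Remark~\ref{rem:unique}.

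Conversely, by condition (a), each $D_{ax}$ has coefficient $\pi_x\neq0$ in $G_P$. It is therefore a sum of divergences of $Q$, and by (a) again this sum has a single term. So $Q$ has at least $n(n-1)$ distinct positive finite divergences. If $Q$ has at most $n$ inputs, all its divergences are then finite, and $Q$ is positive. From now on $Q$ is positive.

By (a), there are unique vectors $\kappa(i,j)\in\N^E$ with $\tD_{ij}=\langle\kappa(i,j),D\rangle$. They are nonzero exactly when $i\ne j$. Write $z^\kappa=(z^{\kappa(i,j)})_{i\ne j}$. Distinct monomials in $z$ have distinct exponents after the substitution $z=e^{-sD}$. So Remark~\ref{rem:unique} gives
\begin{equation}
\label{eq:multi}
\tilde\G(s,z^\kappa)=\rho\,\G(s,z)
\end{equation}
as power series in $z$ with coefficients polynomial in $s$. In particular, \eqref{eq:multi} holds for $|s|\le1$ and small $z$.

\medskip\noindent\textbf{Step 3: the divergences match.}
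Since the columns of $B$ and the vectors $q_x$ sum to one, we have for every $x$
\begin{equation}
\label{eq:col}
\sum_aB_{ax}\,d\log B_{ax}=0,\qquad \sum_aB_{ax}\,dD(p_a\|q_x)=0.
\end{equation}
Take $s$ real and $z=e^\theta$ small and positive, and set $\theta_{aa}=0$. Equation~\eqref{eq:fix} reads
\[
\log B_{ax}=\log c_a+\theta_{ax}-s\big(D(p_a\|q_x)-D_{ax}\big).
\]
Differentiate, multiply by $B_{ax}w_x$ with $w=B^{-1}\pi$, and sum over $a$ and $x$. By \eqref{eq:col},
\[
d\G=\sum_{a,x}B_{ax}w_x\Big[d\theta_{ax}-\big(D(p_a\|q_x)-D_{ax}\big)\,ds\Big].
\]
So the gradient of $\G$ in $(s,\theta)$ depends only on $B$. The matrix $B$ is constant along the line
\begin{equation}
\label{eq:line}
s\longmapsto\big(s,\ \log\zeta(B)+s\lambda(B)\big).
\end{equation}
Hence $(1,\lambda)$ lies in the kernel of the Hessian of $\G$. At $s=0$, the second derivative of $\G$ in a direction $(1,v)$ is therefore
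\begin{equation}
\label{eq:hess}
(v-\lambda)^\top\,\nabla_\theta^2\G\,(v-\lambda).
\end{equation}
With $Z=\operatorname{diag}(\sqrt z)$, we have $\nabla_\theta^2\G=Z\,[\operatorname{diag}(\nabla_z\G)+Z\,\nabla_z^2\G\,Z]\,Z$. This matrix is positive definite for small positive $z$, because $\partial\G/\partial z_{ax}\to\pi_x$. The same statements hold for $Q$.

Given $B$ near $I$, let $\tB$ be the solution of \eqref{eq:fix} for $Q$ at $s=0$ and $\tilde z=\zeta(B)^\kappa$. That is,
\begin{equation}
\label{eq:tB}
\tB_{ij}=\tB_{ii}\,\zeta^{\kappa(i,j)},\qquad \sum_i\tB_{ii}\,\zeta^{\kappa(i,j)}=1\quad\text{for all }j.
\end{equation}
The second part is a linear system for the diagonal of $\tB$, whose matrix is the identity at $b=0$. So the entries of $\tB$ belong to $\Q(b)$, and $\tB=I$ at $b=0$.

Along the line \eqref{eq:line}, the right side of \eqref{eq:multi} is affine in $s$. So the second derivative of the left side vanishes at $s=0$. By \eqref{eq:hess} for $Q$ and positive definiteness,
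\begin{equation}
\label{eq:match}
\tilde\lambda_{ij}(\tB)=\langle\kappa(i,j),\lambda(B)\rangle\qquad(i\ne j).
\end{equation}
This holds for small positive $b$. After differentiation, it is an identity of rational forms in $b$.

\medskip\noindent\textbf{Step 4: the diagonal of $\tB$.}
Fix $i$ and put $\tilde M_{jj'}=\tB_{jj'}(\tB^{-1})_{j'i}$. Row $j$ of $\tilde M$ sums to $1$ if $j=i$ and to $0$ otherwise. By \eqref{eq:col} for $Q$,
\[
\sum_{j\ne j'}\tilde M_{jj'}\,d\log\tilde\zeta_{jj'}=-d\log\tB_{ii},\qquad
\sum_{j\ne j'}\tilde M_{jj'}\,d\tilde\lambda_{jj'}=-dD(\tp_i\|\tq_i).
\]
Define $M_{ax}=\sum_{j\ne j'}\kappa_{ax}(j,j')\tilde M_{jj'}$ for $a\ne x$, and choose $M_{aa}$ so that the rows of $M$ sum to zero. The entries of $M$ lie in $\Q(b)$ and vanish at $b=0$. By \eqref{eq:tB} and \eqref{eq:match},
\begin{equation}
\label{eq:M}
\sum_{a,x}M_{ax}\,d\log B_{ax}=-d\log\tB_{ii},\qquad
\sum_{a,x}M_{ax}\,dD(p_a\|q_x)=-dD(\tp_i\|\tq_i).
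\end{equation}
Write $M_x$ and $B_x$ for the columns, $e_x$ for the unit vectors, and $t_y=(p_a(y))_a$, so that $q_x(y)=\langle B_x,t_y\rangle$. The second identity in \eqref{eq:M} is
\[
\sum_{x,y}\langle M_x,t_y\rangle\,d\log q_x(y)=-\sum_{\ty}\tp_i(\ty)\,d\log\tq_i(\ty).
\]
After factoring the rational functions $\tq_i(\ty)$, the right side is a combination of forms $d\log\Phi$ with constant coefficients.

By condition (b), the $q_x(y)$ are nonconstant and pairwise nonproportional affine functions of $b$. Also, $q_x(1)$ divides no nonzero polynomial with rational coefficients. Indeed, a linear factor of such a polynomial is proportional to one with algebraic coefficients, whereas $p_a(1)/p_x(1)$ is transcendental for $a\neq x$. Lemma~\ref{lem:res} now shows that
\begin{equation}
\label{eq:const}
\langle M_x,t_1\rangle\ \text{is constant on the hyperplane }\langle B_x,t_1\rangle=0,
\end{equation}
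on a dense open subset of which $M_x$ is defined. We claim that
\begin{equation}
\label{eq:N}
M_x=\xi_xB_x-N_x(i)\,e_x,
\end{equation}
where $\xi_x$ is a scalar function, and $N_x(i)$ is constant if $n\ge3$ and depends only on column $x$ of $B$ if $n=2$.

\emph{Case $n\ge3$.} Let $d$ act on $b$ only. By \eqref{eq:const}, the identity
\begin{equation}
\label{eq:wedge}
\langle dM_x,t\rangle\wedge\langle dB_x,t\rangle=0\quad\text{whenever}\quad\langle B_x,t\rangle=0
\end{equation}
holds for $t=t_1$. Clear the denominators in \eqref{eq:wedge}, solve the constraint for one variable $b_{ax}$, and substitute. The identity becomes a finite set of polynomial equations in $t$ with rational coefficients. The entries of $t_1$ are algebraically independent, so these equations hold for all $t$. Thus \eqref{eq:wedge} holds whenever the entries $a$ and $x$ of $t$ differ. By continuity it holds for all $B$ near $I$ and all $t\perp B_x$.

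The linear map $t\mapsto\langle dB_x,t\rangle$ vanishes only on constant vectors, so it is injective on $B_x^\perp$. A linear map that is pointwise proportional to an injective one is a scalar multiple of it. Hence there is a smooth function $\xi_x(b)$ with $\langle dM_x-\xi_x\,dB_x,t\rangle=0$ for all $t\perp B_x$. This means that
\[
d(M_x-\xi_xB_x)=B_x\,\omega
\]
for a scalar one-form $\omega$. Summing the entries shows that $\omega$ is exact. Differentiating again gives $dB_{ax}\wedge\omega=0$ for every $a$. Since $n\ge3$, two of the forms $dB_{ax}$ are independent, so $\omega=0$. Thus $M_x-\xi_xB_x$ is constant. At $b=0$ it is a multiple of $e_x$, which proves \eqref{eq:N}.

\emph{Case $n=2$.} Write $b_1=B_{21}$ and $b_2=B_{12}$. The vectors $B_x,e_x$ form a basis over $\Q(b)$, so \eqref{eq:N} holds with $\xi_x,N_x(i)\in\Q(b)$. The hyperplane in \eqref{eq:const} is a line $b_x=b^*$ with $b^*$ transcendental, and $N_x(i)$ is constant on it. So the derivative of $N_x(i)$ in the other variable vanishes at $b_x=b^*$, and hence identically. This proves the claim.

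Now define
\[
K_{ax}(i,j)=\kappa_{ax}(i,j)\quad(a\ne x),\qquad K_{aa}(i,j)=N_a(i)-\sum_{x\ne a}\kappa_{ax}(i,j).
\]
Insert \eqref{eq:N} into \eqref{eq:M}. The terms with $\xi_x$ vanish by \eqref{eq:col}. Combining the result with \eqref{eq:tB} and \eqref{eq:match} gives, for all $i,j$,
\begin{align}
d\log\tB_{ij}&=\sum_{a,x}K_{ax}(i,j)\,d\log B_{ax},\label{eq:K1}\\
\sum_{\ty}\tp_i(\ty)\,d\log\tq_j(\ty)&=\sum_{a,x,y}K_{ax}(i,j)\,p_a(y)\,d\log q_x(y).\label{eq:K2}
\end{align}
For $n\ge3$, the constants $N_x(i)$ are integers, by \eqref{eq:K1} with $j=i$ and Lemma~\ref{lem:res}. For $n=2$, the same equation gives
\begin{equation}
\label{eq:R}
\tB_{ii}=R_{i1}(b_1)R_{i2}(b_2),\qquad N_x(i)=(b_x-1)\frac{R_{ix}'(b_x)}{R_{ix}(b_x)},
\end{equation}
with $R_{ix}\in\Q(b_x)$ and $R_{ix}(0)=1$. In particular, $N_x(i)$ has a finite limit as $b_x\to\infty$.

\medskip\noindent\textbf{Step 5: the degrees match.}
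Let $\deg_x$ denote the degree of the numerator minus that of the denominator, in the free variables of column $x$. Scale those variables by $\tau$. For a nonzero rational function $R$, we have $\tau\partial_\tau\log R\to\deg_xR$ as $\tau\to\infty$, for almost every $b$. All $B_{ax}$ and $q_x(y)$ have degree one. So this limit takes the same value on the right sides of \eqref{eq:K1} and \eqref{eq:K2}, and
\[
\sum_{\ty}\tp_i(\ty)\deg_x\tq_j(\ty)=\deg_x\tB_{ij}\quad\text{for all }i,j.
\]
On the other hand, $\tq_j=\sum_i\tB_{ij}\tp_i$ implies $\deg_x\tq_j(\ty)\le\max_i\deg_x\tB_{ij}$. Take an $i$ attaining the maximum. Since $\tp_i$ is positive, equality holds for every $\ty$. Consequently,
\begin{equation}
\label{eq:deg}
\deg_x\tq_j(\ty)=\deg_x\tB_{ij}=\deg_x\tB_{jj}\quad\text{for all }i,j,\ty.
\end{equation}

\medskip\noindent\textbf{Step 6: the $N_x(i)$ are integer constants for $n=2$ as well.}
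Here $\zeta_{21}=b_1/(1-b_2)$ and $\zeta_{12}=b_2/(1-b_1)$. So \eqref{eq:deg} gives
\[
\deg R_{j1}=\deg R_{i1}+\kappa_{21}(i,j)-\kappa_{12}(i,j).
\]
Set $b_2=0$ in the linear system \eqref{eq:tB}. Its entries become polynomials in $b_1$. An off-diagonal entry $(i,j)$ is nonzero only if $\kappa_{12}(i,j)=0$, and then $\deg R_{j1}>\deg R_{i1}$. The system is therefore triangular with unit diagonal, and its solution $(R_{i1})_i$ consists of polynomials.

Suppose that one of these polynomials has a complex root $b^\circ\ne1$. This root is algebraic and nonzero. Let $\nu_i\ge0$ be its multiplicity in $R_{i1}$, which is also the order of $\tB_{ij}$ along $b_1=b^\circ$. Since the columns of $\tB$ sum to one, some $\nu_i$ is zero. Fix $j$, and let $o(\ty)\ge0$ be the order of $\tq_j(\ty)$ along $b_1=b^\circ$.

Put $\Delta=p_2-p_1$, so that $q_1=p_1+b_1\Delta$ and $\sum_yp_1(y)\Delta(y)/q_1(y)=-b_1\sum_y\Delta(y)^2/q_1(y)$. By (b), no $q_1(y)$ vanishes at the algebraic point $b^\circ$. Taking residues in $b_1$ in \eqref{eq:K2} and using \eqref{eq:R}, we get
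\[
\sum_{\ty}\tp_i(\ty)\,o(\ty)=\nu_i\gamma,\qquad \gamma=b^\circ(1-b^\circ)\sum_y\frac{\Delta(y)^2}{p_1(y)+b^\circ\Delta(y)}.
\]
As a function of the channel, $\gamma$ is rational with algebraic coefficients, and it is nonzero for small $\Delta\neq0$. So $\gamma\ne0$ by (b). An index with $\nu_i=0$ forces $o\equiv0$, and then all $\nu_i$ vanish. This is a contradiction. Hence each $R_{i1}$ is a power of $1-b_1$, and by symmetry each $R_{i2}$ is a power of $1-b_2$.

\medskip\noindent\textbf{Step 7: the scale factor is an integer.}
For every $n\ge2$, the matrices $K(i,j)$ now have constant integer entries, and \eqref{eq:K1} integrates to
\[
\tB_{ij}=B^{K(i,j)}:=\prod_{a,x}B_{ax}^{K_{ax}(i,j)}.
\]
The constant factor is one, by \eqref{eq:tB} and $\tB_{ii}=1$ at $b=0$. For fixed $j$ these monomials sum to one, so they are bounded on positive stochastic matrices. Letting a single entry of $B$ tend to zero shows that $K(i,j)\ge0$. Thus each $\tq_j(\ty)$ is a polynomial.

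Apply Lemma~\ref{lem:res} to \eqref{eq:K2}. Since $\tp_i$ is positive, the $\tq_j(\ty)$ have no irreducible factors other than the $q_x(y)$. Hence there are constants $A(j,\ty)$ and nonnegative integers $O_{xy}(j,\ty)$ with
\begin{align}
\sum_iB^{K(i,j)}\,\tp_i(\ty)&=A(j,\ty)\prod_{x,y}q_x(y)^{O_{xy}(j,\ty)},\label{eq:fact}\\
\sum_{\ty}\tp_i(\ty)\,O_{xy}(j,\ty)&=\sum_aK_{ax}(i,j)\,p_a(y).\label{eq:mean}
\end{align}
By definition, $K(i,j)$ has row sums $N(i)=(N_a(i))_a$. By \eqref{eq:deg}, it has column sums $N(j)$, and $\sum_yO_{xy}(j,\ty)=N_x(j)$. So $k=\sum_aN_a(i)$ does not depend on $i$.

At $s=0$, Equation~\eqref{eq:multi} reads $\sum_i\tilde\pi_i\sum_aN_a(i)\log B_{aa}=\rho\sum_a\pi_a\log B_{aa}$. The functions $\log B_{aa}$ are linearly independent, so
\begin{equation}
\label{eq:prior}
\sum_i\tilde\pi_iN(i)=\rho\,\pi.
\end{equation}
Summing the entries gives $\rho=k$. This proves part 1.

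\medskip\noindent\textbf{Step 8: the product structure.}
Both sides of \eqref{eq:fact} are homogeneous of degree $N_x(j)$ in column $x$ of $B$. So \eqref{eq:fact} holds for all matrices $B$, without the constraint on column sums. For the same reason,
\[
\sum_iB^{K(i,j)}=\prod_x\Big(\sum_aB_{ax}\Big)^{N_x(j)}.
\]
Taking every column equal to a vector $v$ gives $\sum_iv^{N(i)}=(\sum_av_a)^k$. Therefore $Q$ has $n^k$ inputs. Exactly one of them, $i_0$, has $N=ke_1$, and exactly $k$ of them, $i_1,\dots,i_k$, have $N=(k-1)e_1+e_2$.

Evaluate \eqref{eq:fact} at $B=I$ and at the matrix with all columns equal to $e_1$, and divide:
\begin{equation}
\label{eq:ratio}
\frac{\tp_j(\ty)}{\tp_{i_0}(\ty)}=\prod_{x,y}\Big(\frac{p_x(y)}{p_1(y)}\Big)^{O_{xy}(j,\ty)}.
\end{equation}
Write $\ell=p_2/p_1$. For $j=i_l$ with $1\le l\le k$, the right side equals $\ell(y_l(\ty))$ for some label $y_l(\ty)$. Also, for every $j$, row 2 of $K(i_l,j)$ has a single nonzero entry, equal to one. Call its column $x_l(j)$.

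Next, evaluate \eqref{eq:fact} at the matrix with columns $e_1+\epsilon_xe_2$. Divide the coefficient of $\epsilon_x$ by the constant term. This gives
\[
\sum_{l:\,x_l(j)=x}\ell(y_l(\ty))=\sum_yO_{xy}(j,\ty)\,\ell(y).
\]
The numbers $\ell(y)$ are linearly independent over $\Q$. Indeed, by (b) a relation among them would hold for all positive channels, and letting $p_1(y)\to0$ shows that its $y$th coefficient is zero. Hence $O_{xy}(j,\ty)$ is the number of $l$ with $x_l(j)=x$ and $y_l(\ty)=y$. By \eqref{eq:ratio},
\[
\tp_j(\ty)=h(\ty)\prod_{l=1}^kp_{x_l(j)}\big(y_l(\ty)\big)
\]
for some $h(\ty)>0$.

The posteriors $\tp_j$ are distinct, so $j\mapsto(x_1(j),\dots,x_k(j))$ is injective. By counting, it is a bijection onto $\{1,\dots,n\}^k$, and the word of $j$ contains the letter $x$ exactly $N_x(j)$ times. Under this identification, \eqref{eq:ent} and \eqref{eq:prior} give
\[
D(\tilde\pi\|\pi^{\otimes k})=-H(\tilde\pi)+kH(\pi)=0.
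\]
So $\tilde\pi=\pi^{\otimes k}$.

Labels with the same word $(y_1,\dots,y_k)$ have proportional likelihoods. After merging them, the channel of $Q$ is $\bar h(y_1,\dots,y_k)\prod_lp_{x_l}(y_l)$ for some $\bar h\ge0$. It remains to show that $\bar h\equiv1$.

If $k=1$, then \eqref{eq:mean} with $i=j$ and $x=x_1(j)$ says that $\bar h(y)p_x(y)=p_x(y)$. This proves part 2. If $m\le n$, the matrix $W=(p_x(y))_{x,y}$ has rank $m$ by (b), so $W^{\otimes k}$ is injective. Normalization gives $W^{\otimes k}\bar h=\mathbf 1=W^{\otimes k}\mathbf 1$. This proves part 3.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:map} and~\ref{cor:finite}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:map}]
By \eqref{eq:param}, small multipliers select every level $r$ in some interval $(r_0,H(X))$. If both curves are differentiable at such a level, both derivatives equal $\beta_uu'(r)$. The curves are Lipschitz, so $f_Q-f_P$ is constant on the interval. Theorem~\ref{th:main} applies with $\rho=1$.
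\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Call a set definable if it is described by a first-order formula using real constants, order, arithmetic and the exponential function. We use the following facts \citep{wilkie,vdd}:
\begin{itemize}
\item A definable subset of the line is a finite union of points and intervals.
\item Definable maps do not increase dimension, and those with finite fibers preserve it.
\item A definable subset of $\mathbb R^d$ is null if and only if its dimension is less than $d$. Its closure has the same dimension.
\end{itemize}
By the cardinality bound in Proposition~\ref{prop:basic}, $f_P(r)$ and $V_P(\beta_u)$ are definable jointly in their arguments and $P$. Note also that an $n\times m$ distribution equivalent to a generic $n\times m$ source is a relabeling of it.

For part 1, the set of distributions that are not determined is definable. By Theorem~\ref{th:main} and Proposition~\ref{prop:generic} it is null. The complement of its closure is the required set.

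For part 2 we count dimensions, as in \citet{sontag}. Take $s_0$ uniform over $Q\in\mathcal K_\delta$. In \eqref{eq:param}, $r(s)$ is positive and $r'(s)=sG_Q''(s)\ge0$. So $s\mapsto1/(su'(r(s)))$ is analytic with negative derivative. Its range contains $(0,\beta_0)$, where $\beta_0=1/(s_0u'(\log n))$. Hence every $V_Q$ is analytic on $(0,\beta_0)$, with $V_Q'=-u(r_Q)$.

If $Q$ is not a relabeling of $P$, Corollary~\ref{cor:map} shows that $V_Q-V_P$ is not identically zero on $(0,\beta_0)$. Its zero set there is discrete and definable, hence finite. Consider the tuples consisting of such a $Q$ and $nm$ zeros of $V_Q-V_P$. They form a definable set with finite fibers over $Q$, so its dimension is at most $nm-1$. Its projection to the $nm$ multipliers is null, which proves the first assertion.

Finally, for a definable map from $\mathcal K_\delta$ to $\mathbb R^{nm-2}$, the union of the finite fibers is definable and has dimension at most $nm-2$. It is therefore null in the simplex of dimension $nm-1$.
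\end{proof}

\section{Proof of Corollary~\ref{cor:rev}}
\label{app:rev}

The following lemma uses standard single-letterization.

\begin{Lemma}
\label{lem:mono}
If $P$ yields $Q$ at ratio $\rho$, then $f_Q(\rho r)\le\rho f_P(r)$ for all $r$.
\end{Lemma}

\begin{proof}
Fix a finite-valued representation for $Q$, with compression level $r'$ and label information $i'$. Let $\hat X,\hat Y$ be the output strings of the protocol, and let $R_1,R_2$ be the private randomness of the parties. Apply the representation to each letter of $\hat X$, using fresh randomness, to obtain $\hat T$. Continuity of entropy in total variation gives
\[
I(\hat T;\hat X)=\tilde Lr'+o(L),\qquad I(\hat T;\hat Y)=\tilde Li'+o(L).
\]
Put $Z=(\hat T,\Pi)$. Then $I(Z;X^L,Y^L)\le\tilde Lr'+o(L)$. The output $\hat X$ is a function of $(X^L,R_1,\Pi)$, and $R_1$ is independent of $(X^L,Y^L,R_2)$. Therefore
\[
I(Z;Y^L,R_2|X^L)\le I(Z;Y^L,R_2|X^L,R_1)\le H(\Pi)=o(L).
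\]
Since $R_2$ is independent of the source, this also gives $I(Z;R_2|Y^L)\le I(Z;R_2|X^L,Y^L)=o(L)$. The output $\hat Y$ is a function of $(Y^L,R_2,\Pi)$, so
\[
I(\hat T;\hat Y)\le H(\Pi)+I(Z;Y^L,R_2)\le I(Z;Y^L)+o(L).
\]

Let $J$ be an independent uniform index in $\{1,\dots,L\}$, and put $U=(Z,X^{J-1},Y^{J-1},J)$. By the chain rule,
\[
L\,I(U;X_J,Y_J)=I(Z;X^L,Y^L),\qquad L\,I(U;X_J)\ge I(Z;X^L),\qquad L\,I(U;Y_J)\ge I(Z;Y^L).
\]
It follows that
\[
I(U;Y_J|X_J)=o(1),\qquad I(U;X_J)\le r'/\rho+o(1),\qquad I(U;Y_J)\ge i'/\rho-o(1).
\]
The pair $(X_J,Y_J)$ has law $P$. By the support lemma \citep{ck}, these three quantities can be preserved while restricting $U$ to $nm+2$ values. A subsequential limit is then a representation for $P$, and it shows that $i'/\rho\le f_P(r'/\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
The statement is symmetric in the two parties, so we may assume that $m\le n$. By Proposition~\ref{prop:generic} we may take $P$ generic. If both conversions exist, Lemma~\ref{lem:mono} gives $f_Q(\rho r)=\rho f_P(r)$, and Theorem~\ref{th:main} applies. Conversely, equivalent finite sources can be converted into each other exactly and without communication: each party merges its symbols to reach the reduced form, and then splits them at random.
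\end{proof}

\section{Proofs of Propositions~\ref{prop:examples} and~\ref{prop:dense}}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{Part 1.} Take two independent copies $(X_1,Y_1)$, $(X_2,Y_2)$ of a generic source with two inputs, and an independent uniform $J\in\{1,2\}$. Use the input $(X_1,X_2)$ with two different labels. The first is $Y'=(J,Y_J)$. The second, $Y''$, equals $(Y_1,Y_2)$ if $J=1$ and an erasure symbol otherwise. Both sources are positive. They are inequivalent, because only the second has a label with constant likelihood. Since $Y_1$ and $Y_2$ are independent,
\[
I(T;Y')=\tfrac12\big(I(T;Y_1)+I(T;Y_2)\big)\le\tfrac12I(T;Y_1,Y_2)=I(T;Y''),
\]
with equality for product representations. These are optimal for $Y''$ by Proposition~\ref{prop:basic}. So the curves coincide.

\emph{Part 2.} Since $m>n$, there is a nonzero function $g$ of the label with $|g|<1$ and $\sum_yp_x(y)g(y)=0$ for all $x$. Give $Q$ the input distribution $\pi^{\otimes2}$ and the positive channel
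\[
\tp_{a_1a_2}(y_1,y_2)=p_{a_1}(y_1)\,p_{a_2}(y_2)\,\big(1+g(y_1)g(y_2)\big).
\]
The marginals of $\tp_{a_1a_2}$ are $p_{a_1}$ and $p_{a_2}$. So for $\tB=B\otimes B$,
\[
D(\tp_{a_1a_2}\|\tq_{x_1x_2})=D(p_{a_1}\|q_{x_1})+D(p_{a_2}\|q_{x_2}).
\]
Thus $B\otimes B$ solves \eqref{eq:self} for $Q$, with $\tilde c=c\otimes c$. It is exponentially close to the identity, so it is the solution constructed in Appendix~\ref{app:series}. Hence $G_Q=2G_P$ for large $s$, and \eqref{eq:param} gives \eqref{eq:hyp}. Scaling $g$ gives infinitely many distinct reduced sources, and only finitely many of them are relabelings of $P^{\otimes2}$.

\emph{Part 3.} Choose a positive law for $(X_1,\dots,X_k)$ with all marginals $\pi$ and entropy at most $2H(\pi)$. Such a law is obtained by mixing the law of $(X,\dots,X)$ with a small multiple of $\pi^{\otimes k}$. Pass each coordinate independently through the channel of $P$. As in part 2, the solution of \eqref{eq:self} is $B^{\otimes k}$, so by \eqref{eq:G} this source has transform $kG_P(s)$ for large $s$.

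Let $Q$ equal this source with probability $1/k$. Otherwise, let it equal a finite source with $X=Y$ on disjoint alphabets. For large $k$, the entropy of this second component can be chosen so that the input entropy of $Q$ is $H(\pi)$. The index $J$ of the component is a function of the input $\tilde X$ and also of the label $\tilde Y$. Therefore
\[
H(\tilde X|T)-sI(\tilde X;\tilde Y|T)=(1-s)H(J|T)+H(\tilde X|T,J)-sI(\tilde X;\tilde Y|T,J).
\]
For $s\ge1$ it is optimal to reveal $J$. So $G_Q$ is the weighted average of the transforms of the two components, and the second of these is zero. Hence $G_Q=G_P$ for large $s$, and \eqref{eq:param} gives \eqref{eq:hyp}. The source $Q$ is not positive, so it is not equivalent to $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Necessity follows from Proposition~\ref{prop:basic}. For sufficiency, take a finite $X$ with any prescribed entropy $h$, and let $Y$ equal $X$ with probability $\tau$ and be erased otherwise. Then $I(T;Y)=\tau I(X;T)$, so the curve is $\tau\min\{r,h\}$. By Proposition~\ref{prop:basic}, products of these sources realize every bounded concave polygon that starts at the origin and has finitely many slopes, all in $[0,1]$. Such polygons approximate $f$ locally uniformly.

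On fixed alphabets, the quantity $\max_T\{I(T;Y)-\beta I(X;T)\}$ is continuous in $P$, uniformly for $\beta\in[0,1]$, by the cardinality bound. By concavity, $f_P(r)$ is the minimum over $\beta\in[0,1]$ of this quantity plus $\beta r$. So $f_P$ depends continuously on $P$ in the uniform norm. Generic sources are dense by Proposition~\ref{prop:generic}, which completes the proof.
\end{proof}

\end{document}
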